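# Sharp Convergence Rates for Discrete-Time Stochastic Interpolants

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic interpolant turns a coupling of two distributions on $\mathbb R^d$ into a stochastic differential equation (SDE), which is usually simulated by the Euler–Maruyama scheme. When coupled points lie at distance $O(\sqrt d)$, the best guarantees we know for general couplings require $\tilde O(d^2/\varepsilon^2)$ steps to reach Kullback–Leibler (KL) error $\varepsilon^2$. We prove that the same sampler needs only $\tilde O(d^{5/4}/\varepsilon)$ steps. The bound allows nonlinear interpolation, arbitrary couplings and $L^2$ drift error. It uses any displacement moment of order above four and no smoothness of the data. We also construct interpolants on which the sampler needs $\tilde\Omega(d^{5/4}/\varepsilon)$ steps under the standard schedules, even with the exact drift. The linear dimension dependence known for diffusion models therefore does not extend to general stochastic interpolants.

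## 1 Introduction

Stochastic interpolants (Albergo & Vanden-Eijnden, 2023; Albergo et al., 2023) build a generative model from a random path between a source sample and a target sample. The source need not be Gaussian, the two samples may be dependent, and the path may be curved.

Liu et al. (2025a) gave the first discrete-time guarantee in this generality, with complexity $\tilde O(d^2/\varepsilon^2)$. They asked whether the dependence on $d$ can be made nearly linear, and whether the rate $\varepsilon^{-2}$ can be improved. Later work weakened the moment assumptions for linear paths, but kept this complexity at displacement scale $\sqrt d$. For diffusion models, meanwhile, $\tilde O(d/\varepsilon)$ steps are known to suffice. This paper addresses the following question.

> **How many Euler–Maruyama steps does a general stochastic interpolant require?**

There are two obstacles. Comparing the sampler with the exact SDE on path space typically costs order $1/N$ in KL for $N$ steps, even when the final marginals are much closer. Moreover, the linear bounds for diffusion models rely on a signal-to-noise ratio that increases with time, which makes an integral of squared posterior covariances telescope. A general interpolant can gain and lose the same information many times.

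**Our contributions.**

(i) We prove a KL bound of second order in the step size (Theorem 4.3). Relative to the main theorem of Liu et al. (2025a), it removes the entire first-order sum and divides both remaining dimension factors by $\sqrt d$. It also replaces the eighth moment by any moment of order $p>4$.

(ii) We deduce the complexity $\tilde O(d^{5/4}/\varepsilon)$ for the exponentially decaying schedule (Corollary 5.1).

(iii) We prove a lower bound that matches up to logarithms, for a class of schedules containing the uniform and exponentially decaying ones (Theorem 6.1).

The table lists step counts without logarithms, for displacement $O(\sqrt d)$ and path acceleration $O(d)$.

| Result | Interpolants | Moment order | Steps |
|---|---|---|---|
| Liu et al. (2025a) | general | 8 | $d^2/\varepsilon^2$ |
| Gentiloni Silveri et al. (2026) | Brownian bridge, with a score condition | 8 | $d^3/\varepsilon^2$ |
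| Guan et al. (2026) | linear, constant noise | 5 | $d^2/\varepsilon^2$ |
| Han (2026) | Brownian bridge | 4 | $d^2/\varepsilon^2$ |
| **This paper, upper and lower bound** | general | any $p>4$ | $d^{5/4}/\varepsilon$ |

## 2 Related Works

**Stochastic Interpolants.** All earlier entries in the table are of first order in KL. Some cover situations that we do not: Gentiloni Silveri et al. (2026) avoid early stopping under score integrability, and Han (2026) starts at time zero and treats moments of order at most four. Han also proves a terminal $O(N^{-2})$ bound for one particular scalar coupling. Liu et al. (2025b) study ODE solvers under regularity assumptions on the estimator.

**Convergence Analysis of Diffusion Models.** Benton et al. (2024) obtained $\tilde O(d/\varepsilon^2)$ using stochastic localization (Eldan, 2013). The rate $\tilde O(d/\varepsilon)$ is due to Li & Yan (2024) in total variation and to Jain & Zhang (2025) in KL. We take from Jain and Zhang the idea of analyzing a stochastic update as an ODE step followed by noise.

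For diffusion models, Brosse & Dalalyan (2026) express the flow's acceleration through conditional noise moments. Distribution-free regularity and codebook examples are studied in arXiv:2612.37978. We claim no priority for the score-only case of our fixed-time estimates.

**Lower Bounds.** Xun & Price (2026) prove that diffusion sampling from approximate scores needs $\tilde\Omega(\sqrt d)$ queries. They use random codebooks on a product of circles and the narrow window of noise levels in which such a code becomes decodable. We use the same ingredients, together with soft covering (Han & Verdú, 1993). Our additions are a signed formula for the Euler bias and a construction that accumulates this bias over about $\sqrt d$ crossings of the window.

## 3 Preliminaries: Stochastic Interpolants

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

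Let $(x_0,x_1)\sim\nu$, and let $z\sim\mathcal N(0,I_d)$ be independent of this pair. The interpolant is
$$x_t=I(t,x_0,x_1)+\gamma(t)z,\qquad t\in[0,1].$$
The function $I$ is $C^2$, equals $x_0$ at $t=0$ and $x_1$ at $t=1$, and satisfies $|\partial_tI|\le C_I|x_1-x_0|$. The scale $\gamma$ vanishes at the endpoints, is positive in between, and has $\gamma^2\in C^2[0,1]$.

Let $\rho(t)$ be the law of $x_t$. For $\epsilon>0$, these laws are the marginals of $dX_t=b_F(t,X_t)\,dt+\sqrt{2\epsilon}\,dW_t$ (Albergo et al., 2023), where
$$b_F(t,x)=\mathbb E\big[\partial_tI+(\dot\gamma-\epsilon/\gamma)z\mid x_t=x\big].$$

Fix $0<t_0<\dots<t_N<1$, and put $h_k=t_{k+1}-t_k$ and $\bar\gamma_k=\min_{[t_k,t_{k+1}]}\gamma$. Given an estimator $\hat b_F$, the Euler–Maruyama sampler is
$$X_{k+1}=X_k+h_k\hat b_F(t_k,X_k)+\sqrt{2\epsilon h_k}\,w_k,\tag{1}$$
with independent standard Gaussian vectors $w_k$. The law of $X_k$ is denoted by $\hat\rho(t_k)$.

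**Previous Theoretical Results.** Let $D_q=\|x_1-x_0\|_q$ and $M_2=\sup_t\mathbb E|\partial_t^2I|^2$. Theorem 4.3 of Liu et al. (2025a) bounds the discretization part of the KL error by a constant times
$$\frac1\epsilon\sum_kh_k^3\big[M_2+\bar\gamma_k^{-6}d^3+\bar\gamma_k^{-2}dD_8^4\big]+\sum_kh_k^2\big[\bar\gamma_k^{-4}d^2+\bar\gamma_k^{-2}dD_4^2\big].\tag{2}$$

## 4 Main Results

**Assumption 4.1.** $M_2<\infty$, and $D_p<\infty$ for some $p>4$.

**Assumption 4.2.** $\sum_kh_k\,\mathbb E|\hat b_F(t_k,x_{t_k})-b_F(t_k,x_{t_k})|^2\le\varepsilon_{b_F}^2$.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, every schedule satisfies*
$$\begin{aligned}\mathrm{KL}(\rho(t_N)\|\hat\rho(t_N))\le{}&\mathrm{KL}(\rho(t_0)\|\hat\rho(t_0))+\frac{\varepsilon_{b_F}^2}{2\epsilon}\\&+\frac C\epsilon\sum_{k=0}^{N-1}h_k^3\Big[M_2+\bar\gamma_k^{-6}d^{5/2}+\bar\gamma_k^{-2}\sqrt d\,D_p^4\Big].\end{aligned}$$
*The constant $C$ depends only on $p$, $C_I$, $\|\gamma^2\|_{C^2}$ and an upper bound for $\epsilon$.*

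Taking $p=8$ gives a term-by-term comparison with (2). The second sum in (2), which causes the rate $\varepsilon^{-2}$, is absent. In the first sum, $d^3$ becomes $d^{5/2}$ and $d$ becomes $\sqrt d$. The sampler and the assumption on the estimator are unchanged.

**Proof Sketch of Theorem 4.3.** The full proof is in Appendices A and B.

**Step One: Removing the Injected Noise.** On the $k$-th interval, consider
$$y_\tau=I(t_k+\tau,x_0,x_1)+\sigma_\tau z,\qquad \sigma_\tau^2=\gamma^2(t_k+\tau)-2\epsilon\tau.$$
The probability flow of $y_\tau$ has initial velocity exactly $b_F(t_k,\cdot)$. Running it for time $h_k$ and then adding $\sqrt{2\epsilon h_k}\,w_k$ carries $\rho(t_k)$ to $\rho(t_{k+1})$. The sampler replaces this flow by its tangent line, so its KL cost is governed by the acceleration of the flow.

**Step Two: Bounding the Acceleration.** The main part of the acceleration is $\sigma_\tau^{-1}\mathbb E[F(F\cdot z)\mid y_\tau]$, where $F=\dot y_\tau-\mathbb E[\dot y_\tau\mid y_\tau]$. Bounding $(F\cdot z)^2$ by $|F|^2|z|^2$ costs a factor $d$. We instead use Gaussian integration by parts to bring in the centered variable $|z|^2-d$, which has size $\sqrt d$. The argument works at each fixed time and needs no monotonicity.

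## 5 Schedule Design for Faster Convergence

Let $\gamma^2(t)=at(1-t)$ for a constant $a>0$. The exponentially decaying schedule of Liu et al. (2025a), with parameter $h\le1/2$, passes through $1/2$. It has $h_k=ht_{k+1}$ to the left of that point and $h_k=h(1-t_k)$ to the right. Put $L=\log\frac1{t_0(1-t_N)}$.

**Corollary 5.1.** *Let $\epsilon=\Theta(1)$ and $\varepsilon\le1$. Under Assumptions 4.1 and 4.2, suppose that the initialization error and $\varepsilon_{b_F}^2$ are $O(\varepsilon^2)$. Then this schedule attains KL error $O(\varepsilon^2)$ with*
$$N=O\Big(\frac L\varepsilon\Big[\sqrt{M_2}+d^{1/4}D_p^2+\sqrt L\,d^{5/4}\Big]\Big).$$
*In particular, $N=O(L^{3/2}d^{5/4}/\varepsilon)$ when $D_p^2=O(d)$ and $M_2=O(d^2)$.*

**Comparison for Constant Noise.** Guan et al. (2026) consider $x_t=(1-t)x_0+tx_1+\sigma z$ with a uniform grid and a tuned diffusion coefficient. With exact drift, their bound is
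$$O\Big(\frac{dD_5^2}{\sigma^2N}+\frac{d^2D_5^3}{\sigma^3N^2}\Big).$$
Proposition B.1 also applies to this model. With $\epsilon=\sigma D_5/\sqrt d$ and $N\ge4\epsilon/\sigma^2$, it gives $O\big(dD_5^3/(\sigma^3N^2)\big)$.

## 6 A Matching Lower Bound

Fix $A\ge2$. Call a schedule *regular at scale $h$* if:

- $t_0\le1/4$, $t_N\ge3/4$ and $N\le h^{-A}$;
- $h_k\le Ah$ for all $k$, and $h_k\ge h/A$ whenever $t_k\in[1/4,3/4]$;
- $\sum_k|h_{k+1}-h_k|\le Ah$.

For a suitable absolute $A$, this includes the uniform schedules covering $[1/4,3/4]$. It also includes the schedules of Section 5 that cover this interval and have $L\le1/h$.

**Theorem 6.1.** *Fix $\gamma$, $\epsilon$, $p$ and $A$. There are constants $c,C>0$ with the following property. For every $d\ge C$ and $d^{-A}\le h\le c$, there is an interpolant on $\mathbb R^d$ with*
$$C_I\le C,\qquad D_p^2\le Cd,\qquad M_2\le Cd^2$$
*such that, on every schedule regular at scale $h$, the sampler with $\hat b_F=b_F$ and $\hat\rho(t_0)=\rho(t_0)$ satisfies*
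$$\mathrm{KL}(\rho(t_N)\|\hat\rho(t_N))\ge\min\Big\{1,\frac{d^{5/2}h^2}{(\log d)^C}\Big\}.$$

A regular schedule has $N\ge1/(2Ah)$. In this range, KL error $\varepsilon^2<1$ therefore requires $N=\tilde\Omega(d^{5/4}/\varepsilon)$, matching Corollary 5.1.

**Proof Sketch of Theorem 6.1.** A random code passes from undetectable to decodable in time $\tilde O(d^{-1/2})$. We let a hidden fair bit decide whether this passage occurs. The sampler effectively draws that bit, and we show that its draw has bias $\tilde\Omega(hd)$. The interpolant then stores the bit in a spare coordinate, hides the code again, and repeats with a new bit. After $\tilde\Theta(\sqrt d)$ rounds, the stored bits witness a KL error of $\tilde\Omega(\sqrt d\,(hd)^2)$. Appendix C gives the proof.

## 7 Conclusion and Future Directions

Up to logarithms, the worst-case complexity of Euler–Maruyama sampling for stochastic interpolants on regular schedules is $d^{5/4}/\varepsilon$. The lower bound concerns this sampler and uses a nonlinear path. It leaves open whether $\tilde O(d/\varepsilon)$ holds for linear paths with arbitrary couplings, and whether other samplers or irregular schedules do better. We have not optimized its logarithmic factor.

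# Appendices

Appendix A proves the fixed-time estimate, Appendix B the upper bounds, and Appendix C the lower bound. Auxiliary notation is local to the appendix in which it is introduced.

## A Bounding the Acceleration

### A.1 A Fixed-Time Estimate

**Lemma A.1.** *Let $(J,U)$ be a pair of random vectors in $\mathbb R^d$, independent of $z\sim\mathcal N(0,I_d)$. Let $\kappa\in\mathbb R$ and $p>4$. Put $y=J+z$ and $\langle\cdot\rangle=\mathbb E[\cdot\mid y]$, and define*
$$V=U+\kappa z,\qquad F=V-\langle V\rangle,\qquad G=\langle F(F\cdot z)\rangle.$$
*If $\Lambda^2:=\|U\|_p^2+\kappa^2d<\infty$, then $\mathbb E|G|^2\le C_p\sqrt d\,\Lambda^4$.*

*Proof.* Derivatives are taken in $z$, or equivalently in $y$, at fixed $(J,U)$. As in Liu et al. (2025a), Bayes' formula gives
$$\nabla\langle\phi\rangle=\langle\nabla\phi\rangle-\big\langle(\phi-\langle\phi\rangle)z\big\rangle.\tag{3}$$
Hence the Jacobian of $F$ is $B=\langle Fz^\top\rangle$, a function of $y$ alone. Define
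$$\begin{gathered}\beta=\langle V\rangle,\qquad H=|z|^2-d,\qquad R=|U|^2+\kappa^2d,\qquad W=\langle R\rangle,\\ r=|V|^2-R=2\kappa U\cdot z+\kappa^2H,\qquad S=\langle|F|^2\rangle,\qquad\delta=F\cdot z-\operatorname{tr}B.\end{gathered}$$
Then $G=\langle F\delta\rangle$ and $S+|\beta|^2=W+\langle r\rangle$.

We use the Gaussian integration by parts formulas
$$\mathbb E[\phi H]=\mathbb E\Delta\phi,\qquad\mathbb E[\phi\delta]=\mathbb E[F\cdot\nabla\phi].\tag{4}$$
Every function to which we apply them is smooth in $z$. By (3), every resulting term is a product of polynomials in $(U,z)$ and their conditional expectations, of total degree at most four in $U$. Since $p>4$, Hölder's inequality makes all these terms integrable, which justifies (4).

Set $E_0=\sqrt d\,\Lambda^4$. The variables $R$, $W$, $S$ and $|F|^2$ are $O(\Lambda^2)$ in $L^{p/2}$, and $\|r\|_{p/2}\lesssim\Lambda^2/\sqrt d$. Both $H$ and $|z|$ are $O_q(\sqrt d)$ in $L^q$ for every finite $q$. Thus $\delta$ and $\|B\|_F$ are $O(\sqrt d\,\Lambda)$ in $L^4$, and
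$$\mathbb E\big[|\langle r\rangle|(\delta^2+\|B\|_F^2)\big]\lesssim E_0.\tag{5}$$

*The gradient of $W$.* Take $\phi=(R-W)^2$ in the first formula of (4). Since $\langle R-W\rangle=0$,
$$2\,\mathbb E|\nabla W|^2=\mathbb E[(R-W)^2H]\lesssim E_0.\tag{6}$$

*The weighted Jacobian.* Let $X=\mathbb E[W\|B\|_F^2]$, which is finite. Since $\langle F\rangle=0$ and $\Delta F$ depends only on $y$,
$$\begin{aligned}\langle\Delta(W|F|^2)\rangle&=S\Delta W+2W\|B\|_F^2,\\ \langle\Delta((R-W)S)\rangle&=-S\Delta W-2\nabla W\cdot\nabla S.\end{aligned}$$
Add these identities and apply (4) and (6):
$$2X=\mathbb E\big[(W|F|^2+(R-W)S)H\big]+2\,\mathbb E[\nabla W\cdot\nabla S]\lesssim E_0+\sqrt{E_0}\,\|\nabla S\|_2.$$
We have $|F|^2-S=(R-W)+(r-\langle r\rangle)-2\beta\cdot F$, so (3) gives
$$\nabla S=\nabla W-\big\langle(r-\langle r\rangle)z\big\rangle+2B^\top\beta.$$
The middle term is $O(\Lambda^2)$ in $L^2$. Using $|\beta|^2\le W+\langle r\rangle$ with (5) and (6), we get $\|\nabla S\|_2^2\lesssim E_0+X$. Therefore $X\lesssim E_0+\sqrt{E_0X}$, and so $X\lesssim E_0$.

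*The bound on $G$.* Since $\nabla\delta=F+B^\top z-\nabla\operatorname{tr}B$, we have $\langle F\cdot\nabla\delta\rangle=S+\operatorname{tr}(B^2)$. The second formula of (4), with $\phi=W\delta$, gives
$$\mathbb E[W\delta^2]=\mathbb E[G\cdot\nabla W]+\mathbb E\big[W(S+\operatorname{tr}(B^2))\big]\lesssim\sqrt{E_0}\,\|G\|_2+E_0.$$
Finally, $|G|^2\le S\langle\delta^2\rangle\le(W+\langle r\rangle)\langle\delta^2\rangle$. With (5), this shows that $\|G\|_2$ is finite and that $\|G\|_2^2\lesssim E_0+\sqrt{E_0}\,\|G\|_2$. The lemma follows. ∎

### A.2 Acceleration of a Probability Flow

**Lemma A.2.** *On a compact time interval, let $J_\tau$ be a random $C^2$ path independent of $z$, with $\|\dot J_\tau\|_p\le D$ and $\mathbb E|\ddot J_\tau|^2\le M_2$. Let $\sigma_\tau>0$ be deterministic and $C^2$. Put $y_\tau=J_\tau+\sigma_\tau z$ and $\beta(\tau,y)=\mathbb E[\dot y_\tau\mid y_\tau=y]$. Then $\beta$ is $C^1$, and $\mathsf a=\partial_\tau\beta+(\beta\cdot\nabla)\beta$ satisfies*
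$$\mathbb E|\mathsf a(\tau,y_\tau)|^2\le C_p\mathcal A_\tau,\qquad\mathcal A_\tau:=M_2+d\ddot\sigma_\tau^2+\sigma_\tau^{-2}\sqrt d\,(D^2+d\dot\sigma_\tau^2)^2.$$

*Proof.* Regard $z=(y-J_\tau)/\sigma_\tau$ and $V=\dot J_\tau+\dot\sigma_\tau z$ as functions of $(\tau,y)$ and the path. Then
$$\beta=\mathbb E_J[Ve^{-|z|^2/2}]\big/\mathbb E_J[e^{-|z|^2/2}].$$
The first derivatives of both integrands are continuous. They are bounded by a constant times $1+|\dot J_\tau|^2+|\ddot J_\tau|$, which is bounded in $L^2$. By uniform integrability we may differentiate under the expectations, and $\beta$ is $C^1$.

Let $\mathcal D=\partial_\tau+\beta\cdot\nabla$ and $F=V-\beta$. Direct calculation gives $\mathcal Dz=-F/\sigma$, and hence
$$\mathcal DV=\ddot J+\ddot\sigma z-\dot\sigma F/\sigma,\qquad\mathcal D(-|z|^2/2)=F\cdot z/\sigma.$$
By the quotient rule and $\mathbb E[F\mid y_\tau]=0$,
$$\mathsf a=\mathbb E[\ddot J+\ddot\sigma z\mid y_\tau]+\sigma^{-1}\mathbb E[F(F\cdot z)\mid y_\tau].$$
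Apply Jensen's inequality to the first term. For the second, apply Lemma A.1 to $(J/\sigma,\dot J)$ with $\kappa=\dot\sigma$. ∎

## B Omitted Proofs in Sections 4 and 5

### B.1 A Comparison Kernel

**Proposition B.1.** *Let $x_t=J_t+\sqrt{s(t)}\,z$ have law $\rho(t)$, where $J$ is as in Lemma A.2 and $s$ is $C^2$. Set*
$$b_F(t,x)=\mathbb E\Big[\dot J_t+\frac{\dot s-2\epsilon}{2\sqrt s}z\;\Big|\;x_t=x\Big].\tag{7}$$
*Let $Q_k$ be the kernel of (1), and let $e_k=\mathbb E|(\hat b_F-b_F)(t_k,x_{t_k})|^2$. Suppose that $\sigma_\tau^2:=s(t_k+\tau)-2\epsilon\tau$ is positive on $[0,h_k]$. Then some kernel $P_k$ satisfies $\rho(t_k)P_k=\rho(t_{k+1})$ and*
$$\mathbb E_{x\sim\rho(t_k)}\mathrm{KL}(P_k(x,\cdot)\|Q_k(x,\cdot))\le\frac{h_ke_k}{2\epsilon}+\frac{C_ph_k^3}\epsilon\sup_{\tau\le h_k}\mathcal A_\tau.$$

*Proof.* Apply Lemma A.2 to $y_\tau=J_{t_k+\tau}+\sigma_\tau z$, and note that $\beta(0,\cdot)=b_F(t_k,\cdot)$.

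The laws of $y_\tau$ are weakly continuous and solve the continuity equation with velocity $\beta$. This velocity is $C^1$, and $\int\mathbb E|\beta(\tau,y_\tau)|\,d\tau<\infty$. Under these conditions the flow $\Phi_\tau$ of $\beta$ exists on the whole interval for $\rho(t_k)$-almost every starting point, and it carries the law of $y_0$ to that of $y_\tau$ (Ambrosio et al., 2008, Proposition 8.1.8).

Define $P_k(x,\cdot)=\mathcal N(\Phi_{h_k}(x),2\epsilon h_kI_d)$. Since $\sigma_{h_k}^2+2\epsilon h_k=s(t_{k+1})$, it has the required marginal. Its divergence from $Q_k(x,\cdot)$ is
$$\frac{|\Phi_{h_k}(x)-x-h_k\hat b_F(t_k,x)|^2}{4\epsilon h_k}.$$
Taylor's formula gives
$$\Phi_{h_k}(x)-x-h_kb_F(t_k,x)=\int_0^{h_k}(h_k-\tau)\,\mathsf a(\tau,\Phi_\tau(x))\,d\tau.$$
By Lemma A.2, the mean square of this integral is at most $C_ph_k^4\sup_\tau\mathcal A_\tau$. Conclude with $|v+v'|^2\le2|v|^2+2|v'|^2$. ∎

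### B.2 Proof of Theorem 4.3

Let $\mathcal B_k=M_2+\bar\gamma_k^{-6}d^{5/2}+\bar\gamma_k^{-2}\sqrt d\,D_p^4$. For each $k$ we find a kernel from $\rho(t_k)$ to $\rho(t_{k+1})$ whose expected divergence from $Q_k$ is at most
$$\frac{h_ke_k}{2\epsilon}+\frac{Ch_k^3\mathcal B_k}\epsilon.\tag{8}$$

*Short steps: $4\epsilon h_k\le\bar\gamma_k^2$.* Use Proposition B.1 with $J=I$ and $s=\gamma^2$. Here $\sigma_\tau^2\ge\bar\gamma_k^2/2$, $|\dot\sigma_\tau|\lesssim\bar\gamma_k^{-1}$ and $|\ddot\sigma_\tau|\lesssim\bar\gamma_k^{-3}$. Thus $\mathcal A_\tau\lesssim\mathcal B_k$.

*Long steps: $4\epsilon h_k>\bar\gamma_k^2$.* Given $(x_0,x_1)$, start from $Y_{t_k}=x_{t_k}$ and solve the linear SDE
$$dY_t=V_t\,dt+\sqrt{2\epsilon}\,dW_t,\qquad V_t=\partial_tI+(\dot\gamma-\epsilon/\gamma)\frac{Y_t-I}\gamma.$$
Its conditional law is $\mathcal N(I,\gamma^2I_d)$ at every time. Let $P_k$ be the law of $Y_{t_{k+1}}$ given $Y_{t_k}$. By convexity of KL and Girsanov's theorem, its expected divergence from $Q_k$ is at most
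$$\frac1{4\epsilon}\int_{t_k}^{t_{k+1}}\mathbb E|V_t-\hat b_F(t_k,Y_{t_k})|^2dt\le\frac{h_ke_k}{2\epsilon}+\frac{Ch_k}\epsilon(D_p^2+d\bar\gamma_k^{-2}).$$
Now $h_k\le16\epsilon^2h_k^3\bar\gamma_k^{-4}$ and $\bar\gamma_k^{-4}D_p^2\le\bar\gamma_k^{-2}D_p^4+\bar\gamma_k^{-6}$, which gives (8).

Let $P$ be the law of the chain with initial law $\rho(t_0)$ and kernels $P_k$, and let $Q$ be the law of the sampler. By the chain rule, $\mathrm{KL}(P\|Q)$ is at most the initialization error plus the sum of (8). Data processing completes the proof. ∎

### B.3 Proof of Corollary 5.1

The schedule has $h_k\lesssim h\bar\gamma_k^2$, $\sum_kh_k\le1$ and $N\lesssim L/h$. Hence
$$\sum_kh_k^3\mathcal B_k\lesssim h^2\big(M_2+\sqrt d\,D_p^4+Ld^{5/2}\big).$$
Choose $h$ so that the right side is of order $\varepsilon^2$. ∎

## C Omitted Proofs in Section 6

After rescaling space we may assume $\epsilon=1/2$. Constants may depend on $\gamma$, $p$, $A$ and the original $\epsilon$.

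Let $n$ be the largest integer at most $d/4$ with $h^2n^{5/2}\log^{12}n\le1$. By the choice of $c$ and $C$, we may take $n$ as large as needed. Put
$$\lambda=\log n,\qquad T=\frac\lambda{\sqrt n},\qquad K=\Big\lfloor\frac1{6T}\Big\rfloor,\qquad\eta=h^2n^{5/2}\le\lambda^{-12}.$$
Either $n=\lfloor d/4\rfloor$ or $\eta\asymp\lambda^{-12}$. In both cases $hn\le n^{-1/4}$, and $1/h$ and $N$ are at most polynomial in $n$.

Call a quantity *negligible* if it is $O(e^{-c'\lambda^2})$ for some constant $c'>0$. This property survives taking square roots and multiplying by polynomials in $n$. A negligible quantity is $o(\eta)$.

### C.1 The Bias of One Step

Let $(\theta,\xi)$ be finitely supported, with $|\theta|^2=n$ and $\xi\in\{0,1\}$. Write $\langle\cdot\rangle$ for expectation under its law tilted by $e^{\theta\cdot y}$. For every $s>0$, this is the posterior given $s\theta+\sqrt s\,z=y$. Define the following functions of $y$:
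$$m=\langle\theta\rangle,\quad\Sigma=\langle(\theta-m)(\theta-m)^\top\rangle,\quad u=\langle\xi\rangle,\quad\psi=\langle\xi|\theta-m|^2\rangle.$$
Then $0\le\psi\le\operatorname{tr}\Sigma\le n$. Since $\nabla u=\langle\xi(\theta-m)\rangle$, Cauchy–Schwarz gives $|\nabla u|^2\le u\|\Sigma\|_F\le n$.

**Lemma C.1.** *For a step size $\tau$, put $\zeta=\sqrt{\tau n}$ and $\alpha=\tau\|\Sigma\|_F$, and assume $\zeta\le1$. Let primes denote values at $y'=y+\tau m+\sqrt\tau\,w$, where $w$ is standard Gaussian. Then, uniformly in $y$,*
$$|\mathbb E[u'-u]|\lesssim\alpha^2,\qquad\mathbb E(u'-u)^2\lesssim\tau|\nabla u|^2+\alpha^2,\tag{9}$$
$$4\,\mathbb E[u'-u]=\tau\,\mathbb E[\psi'-\psi]+u\alpha^2+O(\zeta\alpha^2),\tag{10}$$
$$\tau\,\mathbb E[\operatorname{tr}\Sigma-\operatorname{tr}\Sigma']=\alpha^2+O(\zeta\alpha^2).\tag{11}$$

*Proof.* Write $\tilde f=f-\langle f\rangle$, with the centering always taken at $y$. Because $|\theta|$ is constant, the new posterior is the old one reweighted by
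$$\mathcal E=\exp\big(\sqrt\tau\,\tilde\theta\cdot w-\tau|\tilde\theta|^2/2\big).$$
Thus $\langle f\rangle'-\langle f\rangle=Y_f/Z$, where $Y_f=\langle\tilde f\mathcal E\rangle$ and $Z=\langle\mathcal E\rangle$. We have $\mathbb EY_f=0$, and Jensen's inequality gives $Z\ge e^{-1/2}$.

For two independent posterior samples, marked by subscripts 1 and 2, put $r=\tau\tilde\theta_1\cdot\tilde\theta_2$. Then $\mathbb E[\mathcal E_1\mathcal E_2]=e^r$, $|r|\le4\zeta^2$ and $\langle r^2\rangle=\alpha^2\le\zeta^4$. Also, $r$ has mean zero in each sample separately.

The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$ (Nelson, 1973). By positivity, this also holds for vector-valued functions. The operator maps the weight $\mathcal E$ for step $3\tau$ to the weight for step $\tau$. Hence
$$\|Z-1\|_4^2\le\langle e^{3r}-1\rangle\lesssim\alpha^2,\qquad\|Y_f\|_4^2\le\langle\tilde f_1\cdot\tilde f_2\,(e^{3r}-1)\rangle.$$
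In particular,
$$\|Y_\xi\|_4^2\lesssim\tau|\nabla u|^2+\alpha^2\lesssim\zeta^2,\qquad\tau\|Y_\theta\|_4^2+\tau\|Y_{\xi\tilde\theta}\|_4^2\lesssim\alpha^2.\tag{12}$$
For the last bound, note that $\tau\tilde f_1\cdot\tilde f_2$ is obtained from $r$ or $\xi_1\xi_2r$ by centering in each sample. Its posterior $L^2$ norm is therefore at most $\alpha$.

The identity $1/Z=1-(Z-1)+(Z-1)^2/Z$ gives
$$\mathbb E\langle f\rangle'-\langle f\rangle=-\langle\tilde f_1(e^r-1-r)\rangle+\mathbb E[(Z-1)^2Y_f/Z]=O(\alpha^2\sup|f|).\tag{13}$$
Together with (12), this proves (9). For $f=\xi$, the same two displays give the finer estimate
$$\mathbb E[u'-u]=-\tfrac12\langle\xi_1r^2\rangle+\tfrac12u\alpha^2+O(\zeta\alpha^2).\tag{14}$$

Let $\mu=m'-m=Y_\theta/Z$. Expanding the square,
$$\psi'=\langle\xi|\tilde\theta|^2\rangle'-2\mu\cdot\langle\xi\tilde\theta\rangle-2\,\frac{Y_\theta\cdot Y_{\xi\tilde\theta}}{Z^2}+u'\frac{|Y_\theta|^2}{Z^2}.$$
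By (13), the first two terms have total expectation $\psi+O(n\alpha^2)$. In the last two terms, replace $Z^{-2}$ by $1$ and $u'$ by $u$. Both differences are $O(\zeta)$ in $L^2$, so (12) and Hölder's inequality give
$$\begin{aligned}\tau\,\mathbb E[\psi'-\psi]&=-2\tau\,\mathbb E[Y_\theta\cdot Y_{\xi\tilde\theta}]+u\tau\,\mathbb E|Y_\theta|^2+O(\zeta\alpha^2)\\&=-2\langle\xi_1r^2\rangle+u\alpha^2+O(\zeta\alpha^2).\end{aligned}$$
The second line uses $\mathbb E[Y_f\cdot Y_g]=\langle\tilde f_1\cdot\tilde g_2(e^r-1)\rangle$ and $e^r-1=r+O(\zeta^2|r|)$. Combining it with (14) proves (10). Taking $\xi\equiv1$ in (10) gives (11). ∎

### C.2 A Codebook with a Switch

**One letter.** Let $e(\cdot)=(\cos(\cdot),\sin(\cdot))$. For a uniform angle $\mathsf c$ and an independent uniform sign $g$, observe
$$y=s\,e(\mathsf c+\phi g)+\sqrt s\,z\in\mathbb R^2.$$
The law of $y$ does not depend on $\phi$. The information density of $(\mathsf c,y)$ is
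$$\iota_\phi(\mathsf c,y)=\log\frac{\mathbb E_g\exp(y\cdot e(\mathsf c+\phi g))}{\mathbb E_{\mathsf c'}\exp(y\cdot e(\mathsf c'))}.$$
It satisfies $|\iota_\phi|\le2|y|$ and $|\nabla_y\iota_\phi|\le2$. By the chain rule for mutual information, its mean is
$$\mathcal I(\phi,s)=\mathcal I_\circ(s)-\mathcal I_\pm(s\sin^2\phi),$$
where $\mathcal I_\circ$ and $\mathcal I_\pm$ are the Gaussian-channel mutual informations of a uniform point on the circle and of a uniform sign.

The derivative of each of these two functions is half the minimum mean-square error (Guo et al., 2005), so it is continuous and lies in $(0,1/2]$. Let $s_0=1+\max\gamma^2$. For a small fixed $\phi_0>0$, we therefore have $\mathcal I>0$, $\partial_s\mathcal I>0$ and $\partial_\phi\mathcal I<0$ at $(\phi_0,s_0)$.

Near this point, $\iota_\phi$ is uniformly sub-Gaussian. Its variance is bounded below, since $\mathbb Ee^{-\iota_\phi}=1$ and $\mathcal I>0$ prevent it from being constant.

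Choose $\phi_1=\phi_0+C_0T$, with the constant $C_0$ large enough that $\mathcal I(\phi_1,s_0+2T)\le\mathcal I(\phi_0,s_0)$.

**The code.** Let $M=\lceil\exp(n\mathcal I(\phi_0,s_0+T/2))\rceil$. A codebook consists of $M$ sequences $\mathsf c^1,\dots,\mathsf c^M$ of $n$ angles. For independent uniform $i\in\{1,\dots,M\}$ and $g\in\{\pm1\}^n$, put
$$\theta(\phi)=\big(e(\mathsf c^i_l+\phi g_l)\big)_{l\le n}\in\mathbb R^{2n}.$$
Let $\xi$ be an independent fair bit, and use the notation of Section C.1 for $(\theta(\phi_\xi),\xi)$. Write $\mathbb E_s$ for expectation when $y=s\theta(\phi_\xi)+\sqrt s\,z$.

**Lemma C.2.** *There is a codebook for which $(i,g)\mapsto\theta(\phi_0)$ is injective and the following hold.*

1. *$\mathbb E_s|u-1/2|$ is negligible for $s\in[s_0,s_0+T/4]$.*
2. *$\mathbb E_s|u-\xi|$ is negligible for $s\in[s_0+3T/4,s_0+2T]$.*
3. *$|\mathbb E_s\psi-\mathbb E_{s'}\psi|\lesssim n^{3/4}$ for $s,s'\in[s_0,s_0+T]$.*
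4. *$\int_{s_0}^{s_0+T}\mathbb E_s|\nabla u|\,ds\lesssim\lambda T$.*

*Proof.* Draw all angles independently and uniformly. Injectivity then holds almost surely. We bound the expectations of four nonnegative quantities, three in the next part and one in part 4. Markov's inequality gives a single codebook satisfying all four bounds up to a factor of five.

Let $q_s$ be the $n$-fold product of the one-letter output law. Given $\xi$, the density of $y$ relative to $q_s$ is
$$Z_\xi=\sum_{i=1}^Me^{\ell_i},\qquad\ell_i(y)=\sum_{l=1}^n\iota_{\phi_\xi}(\mathsf c_l^i,y_l)-\log M,$$
and $u=Z_1/(Z_0+Z_1)$. Let $\ell$ be the same expression as $\ell_i$, evaluated on $n$ independent input–output pairs of the one-letter channel. Averaging over the codebook gives $\mathbb EZ_\xi(y)=1$ and
$$\mathbb E\int\sum_ie^{\ell_i}f(\ell_i)\,dq_s=\mathbb Ef(\ell).\tag{15}$$

*Parts 1 and 2.* At fixed $y$, the sum of the terms $e^{\ell_i}$ with $\ell_i\le-\lambda^2$ has variance at most $e^{-\lambda^2}$. With (15), this gives
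$$\mathbb E\int|Z_\xi-1|\,dq_s\le e^{-\lambda^2/2}+2\,\mathbb P(\ell>-\lambda^2).$$
For $(\xi,s)=(0,s_0+T/4)$ and $(1,s_0+2T)$, we have $\mathbb E\ell\le-c'\lambda\sqrt n$. The right side is then negligible by sub-Gaussian concentration.

For $(\xi,s)=(0,s_0+3T/4)$, we have $\mathbb E\ell\ge c'\lambda\sqrt n$. Hence
$$\mathbb E\int\min(Z_0,1)\,dq_s\le\mathbb E\min(1,e^{-\ell})$$
is negligible.

An observation at a smaller $s$ can be obtained from one at a larger $s$ by scaling and adding noise. Thus $\mathrm{TV}(Z_\xi q_s,q_s)$ is nondecreasing in $s$. The first two bounds extend to smaller $s$, and the third to larger $s$. Parts 1 and 2 now follow from
$$\mathbb E_s|u-\tfrac12|=\tfrac14\int|Z_1-Z_0|\,dq_s,\qquad\mathbb E_s|u-\xi|\le\int\min(Z_0,Z_1)\,dq_s.$$

*Part 3.* Let $m_1=\mathbb E[\theta\mid y,\xi=1]$, and let $m_q$ be the posterior mean for the uniform prior on the product of circles. Then $\nabla\log Z_1=m_1-m_q$. Integration by parts gives
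$$\int|m_1-m_q|^2Z_1\,dq_s=-\int(Z_1-1)\big[\operatorname{div}(m_1-m_q)+(m_1-m_q)\cdot\nabla\log q_s\big]dq_s.$$
The bracket is $O(n+|y|^2)$, so it has polynomially bounded second moment under both $q_s$ and $Z_1q_s$. Since $\int|Z_1-1|\,dq_s$ is negligible, Cauchy–Schwarz shows that the displayed integral is negligible. So is $\int|\nabla Z_1|\,dq_s$.

Now decompose
$$\mathbb E_s\psi=\tfrac12\Big(n-\int|m_1|^2Z_1\,dq_s\Big)+\mathbb E_s\big[u|m_1-m|^2\big].$$
Up to a negligible error, the integral equals $\int|m_q|^2dq_s$. This is $n$ times a one-letter quantity that is Lipschitz in $s$, so it varies by $O(nT)$.

Since $\nabla u=u(m_1-m)$, the last term is at most $2\sqrt n\,\mathbb E_s|\nabla u|$. The identity in (6), with $\xi$ in place of $R$, reads
$$2s\,\mathbb E_s|\nabla u|^2=\mathbb E_s[(\xi-u)^2(|z|^2-2n)]\lesssim\sqrt n.$$
The last term is therefore $O(n^{3/4})$, which proves part 3.

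*Part 4.* Differentiating $u$ gives
$$\mathbb E_s|\nabla u|\le\int|\nabla Z_1|\,dq_s+\int u|\nabla Z_0|\,dq_s.$$
The first integral is negligible. Since $|\nabla\ell_i|\le2\sqrt n$, we have $u|\nabla Z_0|\le2\sqrt n\,Z_1$. The set $\{Z_0>n\}$ has $q_s$-measure at most $1/n$, so it contributes $O(1)$ to the second integral.

Outside this set, every $\ell_i$ is at most $\lambda$. It remains to bound the integral, over $s$ and $q_s$, of
$$\Big|\sum_{|\ell_i|\le\lambda}e^{\ell_i}\nabla\ell_i\Big|+\Big|\sum_{\ell_i<-\lambda}e^{\ell_i}\nabla\ell_i\Big|.$$
At each $s$, (15) and the Berry–Esseen theorem bound the expected contribution of the first sum by $2\sqrt n\,\mathbb P(|\ell|\le\lambda)\lesssim\lambda$.

At fixed $y$, the second sum has total variance at most $4ne^{-\lambda}=4$. Its mean is $\mathbb E[\mathbf 1_{\ell<-\lambda}\nabla\ell\mid y]$. Given $y$, the $n$ blocks of $\nabla\ell$ are independent and bounded by 2. They are centered, as one sees by differentiating $\mathbb E_{\mathsf c}e^{\iota}=1$. Every unit projection of $\nabla\ell$ thus has second moment at most 4, so the mean has norm at most 2.

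The expected integral is therefore $O(\lambda T)$. ∎

### C.3 The Interpolant

Fix this codebook. Let $\omega=(i,g,\xi_1,\dots,\xi_K)$, where the $\xi_j$ are fair bits and all components are independent. Put $T_j=1/4+(3j-2)T$. Round $j$ reveals $\xi_j$ during $[T_j,T_j+T]$ and stores it during $[T_j+T,T_j+2T]$. These intervals all lie in $[1/4,3/4]$.

Choose a smooth $s:[0,1]\to[s_0-T,4s_0]$ such that:

- $s(0)=4s_0$, $s(1)=s_0$, $|\dot s|\lesssim1$ and $|\ddot s|\lesssim1/T$;
- $s(t)=s_0+t-T_j$ on $[T_j,T_j+T]$;
- $s(t)\in[s_0+T,s_0+2T]$ on $[T_j+T,T_j+2T]$.

Let $\chi$ be a fixed smooth nondecreasing function, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Set
$$\phi(t)=\phi_0+C_0T\sum_j\xi_j\Big[\chi\Big(\frac{t-T_j}T+1\Big)-\chi\Big(\frac{t-T_j}T-2\Big)\Big],$$
so that $\phi(t)=\phi_{\xi_j}$ on $[T_j,T_j+2T]$. Define
$$J_t(\omega)=\Big(\chi(4t)\,s(t)\,\theta(\phi(t)),\ \Big(\lambda\xi_j\,\chi\Big(\frac{t-T_j}T-1\Big)\Big)_{j\le K}\Big)\in\mathbb R^{2n+K}.$$
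We call the last $K$ coordinates the memory. At most one of them moves at a time, so
$$|J_t|+|\dot J_t|\lesssim\sqrt n,\qquad|\ddot J_t|\lesssim n.\tag{16}$$

We now realize $J_t+\sqrt{s(t)}\,z$ in the form of Section 3. Identify $\mathbb R^{2n+K}$ with the first coordinates of $\mathbb R^d$, and let $\mathbf e$ be the next coordinate vector. Let $\tilde z$ be an independent standard Gaussian in $\mathbb R^{2n+K}$, and put $\varsigma=\sqrt{s-\gamma^2}$. Define $\nu$ by
$$x_0=2\sqrt{s_0}\,\tilde z,\qquad x_1=J_1(\omega)+x_0/2+\sqrt n\,\mathbf e.$$
Since $J_1$ is injective, the support of $\nu$ is a finite union of disjoint parallel affine subspaces, one for each $\omega$. Choose smooth cutoffs $\chi_\omega\in[0,1]$ that equal 1 on these subspaces and are supported in disjoint neighborhoods of radius at most 1. Set
$$I=(1-t)x_0+tx_1+\sum_\omega\chi_\omega(x_0,x_1)\Big[J_t(\omega)-tJ_1(\omega)+\Big(\frac{\varsigma(t)}{\varsigma(0)}-1+\frac t2\Big)x_0\Big].$$

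The bracket vanishes at $t=0$ and $t=1$. On the support of each cutoff, $|x_1-x_0|\asymp\sqrt n+|x_0|$. Hence $C_I\lesssim1$, $D_p^2\lesssim n$ and $M_2\lesssim n^2$.

On the support of $\nu$, we have $I=J_t+\varsigma\tilde z+t\sqrt n\,\mathbf e$. Merging the two Gaussian terms, the first $2n+K$ coordinates of $x_t$ take the form $J_t+\sqrt s\,z$. Conditioning each Gaussian term on their sum shows that the drift of these coordinates is (7). The other coordinates evolve independently. We discard them, which can only decrease KL.

### C.4 Proof of Theorem 6.1

Let $Q$ be the law of the sampler, and let $(\mathcal F_k)$ be its filtration. Proposition B.1 applies with $\sigma\asymp1$, $|\dot\sigma|\lesssim1$ and $|\ddot\sigma|\lesssim1/T$. It gives a chain $P$ with the exact marginals $\rho(t_k)$ and $\mathrm{KL}(P\|Q)\lesssim\eta$. By Pinsker's inequality, and because KL dominates the squared Hellinger distance,
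$$\mathrm{TV}(P,Q)\lesssim\sqrt\eta,\qquad Q(E)\le2P(E)+O(\eta)\quad\text{for every event }E.\tag{17}$$

**Step One: Each Round Is Biased.** Let $k_j$ and $k_j'$ be the first and last indices with $t_k\in[T_j,T_j+T]$. Let $y_k$ denote the first $2n$ coordinates of $X_k$.

On this interval, $\dot s=1$ and $\dot J=(\theta(\phi_{\xi_j}),0)$. Under the interpolant, the memory is independent of $\xi_j$, $(i,g)$ and the first $2n$ coordinates. By (7), $y_k$ therefore follows the update of Lemma C.1 with $\tau=h_k$. Define
$$\Gamma_j=u(y_{k_j'})-u(y_{k_j}),\qquad v_j=\sum|h_{k+1}-h_k|.$$
Sums over $k$ in this step range over $k_j\le k<k_j'$. For any sequence $f_k\in[0,n]$, summation by parts gives
$$\sum h_k(f_{k+1}-f_k)=h_{k_j}(f_{k_j'}-f_{k_j})+O(nv_j).$$
Since $\sum_jv_j\le Ah$ and $\zeta\lesssim n^{-1/8}$, equations (11) and (9) imply
$$\mathbb E_Q\Big[\sum\alpha_k^2\,\Big|\,\mathcal F_{k_j}\Big]\lesssim hn,\qquad\big|\mathbb E_Q[\Gamma_j\mid\mathcal F_{k_j}]\big|\lesssim hn.\tag{18}$$

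By Lemma C.2(3) and (17), the $Q$-expectations of $\psi$ at the two ends differ by $O(n^{3/4}+n\sqrt\eta)$. Sum (10), and use $u\alpha_k^2\ge h_k^2|\nabla u|^4$:
$$4\,\mathbb E_Q\Gamma_j\ge\frac hA\,\mathbb E_Q\sum h_k|\nabla u(y_k)|^4-O(hn\lambda^{-6}+nv_j).\tag{19}$$

We next bound the main term from below. The laws of $y$ at $s$ and $s'$ differ by $O(\sqrt n\,|s-s'|)$ in total variation, and $|\nabla u|\le\sqrt n$. Thus $s\mapsto\mathbb E_s|\nabla u|$ is $O(n)$-Lipschitz, and Lemma C.2(4) gives
$$\mathbb E_P\sum h_k|\nabla u(y_k)|\lesssim\lambda T.$$
Combine Markov's inequality, Lemma C.2(1)–(2) and (17). For a large constant $C_1$, with $Q$-probability at least $1/2$, this sum is at most $C_1\lambda T$ and $|\Gamma_j|\ge1/3$.

Let $k^*$ be the first index at which the partial sum, including its current term, exceeds $C_1\lambda T$. Set $k^*=k_j'$ if there is no such index. This is a stopping time, so (9) and (18) give
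$$\frac1{18}\le\mathbb E_Q\big(u(y_{k^*})-u(y_{k_j})\big)^2\lesssim\mathbb E_Q\sum_{k<k^*}h_k|\nabla u(y_k)|^2+hn.$$
Since $hn=o(1)$, Hölder's inequality yields
$$1\lesssim(C_1\lambda T)^{2/3}\Big(\mathbb E_Q\sum h_k|\nabla u(y_k)|^4\Big)^{1/3}.$$
The expectation on the right of (19) is therefore $\Omega(n\lambda^{-4})$.

**Step Two: The Biases Accumulate.** Put $\bar\Gamma=K^{-1/2}\sum_j\Gamma_j$. Summing (19) and using $K\asymp\sqrt n/\lambda$, we obtain
$$\mathbb E_Q\bar\Gamma\gtrsim\sqrt K\,hn\lambda^{-4}\asymp\sqrt\eta\,\lambda^{-9/2}.\tag{20}$$
By (18), $\bar\Gamma$ is within $O(\sqrt K\,hn)=o(1)$ of a martingale with $K$ increments of size at most $2K^{-1/2}$. By Azuma's inequality, clipping $\bar\Gamma$ to $[-\lambda,\lambda]$ changes its mean negligibly.

**Step Three: The Output Retains Every Bit.** Let $\mathcal L_j(t,x)$ be the posterior log-odds of $\xi_j=1$ given $x_t=x$.

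For each $k\ge k_j'$, the bit $\xi_j$ can be recovered from $x_{t_k}$ with negligible error probability. Up to time $T_j+2T$, this follows from Lemma C.2(2). Afterwards, the $j$-th memory coordinate is $\lambda\xi_j$ plus Gaussian noise of bounded variance.

By Markov's inequality and a union bound, the following statements hold outside an event of negligible $P$-probability:

- $|u(y_{k_j})-1/2|$ is negligible for every $j$;
- $|\mathcal L_j(t_k,X_k)|\ge c'\lambda^2$ for every $j$ and every $k\ge k_j'$;
- $|X_k|\le C_2\sqrt n$ for every $k$.

By (17), they hold with $Q$-probability $1-O(\eta)$.

The function $\mathcal L_j$ is the difference, between $b=1$ and $b=0$, of
$$\log\mathbb E\Big[\exp\Big(\frac{J_t\cdot x-|J_t|^2/2}{s(t)}\Big)\;\Big|\;\xi_j=b\Big].$$
By (16), $|\nabla\mathcal L_j|\lesssim\sqrt n$ and $|\Delta\mathcal L_j|\lesssim n$ everywhere. For $|x|\le C_2\sqrt n$, we also have $|\partial_t\mathcal L_j|\lesssim n$ and $|b_F|\lesssim\sqrt n$.

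From such a point, the change in $\mathcal L_j$ over one sampler step has mean $O(hn)$ and is $O(\sqrt{hn})$-Lipschitz in $w_k$. By Gaussian concentration, its magnitude exceeds 1 with probability at most $2e^{-c'/(hn)}$, which is negligible. Hence, with $Q$-probability $1-O(\eta)$, no $\mathcal L_j$ changes sign after index $k_j'$.

Define $\hat\xi_j(x)=\mathbf 1\{\mathcal L_j(t_N,x)>0\}$. At index $k_j'$, the posterior probability of $\xi_j=1$ is $u(y_{k_j'})$. Thus, with $Q$-probability $1-O(\eta)$, every $\Gamma_j$ equals $\hat\xi_j(X_N)-1/2$ up to a negligible error.

Let $f(x)$ be $K^{-1/2}\sum_j(\hat\xi_j(x)-1/2)$, clipped to $[-\lambda,\lambda]$. By (20) and $\sqrt\eta\le\lambda^{-6}$,
$$\int f\,d\hat\rho(t_N)\ge c'\sqrt\eta\,\lambda^{-9/2}-O(\lambda\eta)\gtrsim\sqrt\eta\,\lambda^{-9/2}.$$
Under $\rho(t_N)$, the $\hat\xi_j$ agree with the independent fair bits $\xi_j$ except with negligible probability. By symmetry, $\int f\,d\rho(t_N)$ is negligible.

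Since $|f|\le\lambda$, the two terminal laws differ by $\Omega(\sqrt\eta\,\lambda^{-11/2})$ in total variation. Pinsker's inequality and the choice of $n$ give
$$\mathrm{KL}(\rho(t_N)\|\hat\rho(t_N))\ge c'\eta\lambda^{-11}\ge c_1\frac{\min\{1,d^{5/2}h^2\}}{\log^{23}d}.\tag{21}$$

**Step Four: Independent Copies.** Take $c_1$ from (21) with $2A$ in place of $A$, and let $R=\lceil c_1^{-1}\log^{23}d\rceil$. Form the product of $R$ copies of the construction in dimension $\lfloor d/R\rfloor$, padding with zero endpoints and linear interpolation. The bounds on $C_I$, $D_p$ and $M_2$ are preserved.

Both the target and the sampler factorize, so their KL divergence is at least $\min\{1,\lfloor d/R\rfloor^{5/2}h^2\}$. The construction depends on the schedule only through $h$. This proves the theorem. ∎
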